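# A SMOOTHNESS THRESHOLD FOR THE DESIGN IN NONPARAMETRIC REGRESSION WITH ERRORS IN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression with errors in variables is studied when the response noise is additive and independent, and the design density and both noise laws are known. The regression function ranges over a ball of functions with $k\ge2$ bounded derivatives. Suppose that the covariate error is super smooth with a finite moment of some positive order, and that the characteristic function of the response noise is bounded below in modulus by a negative power. We show that some positive design density of Hölder smoothness $s$ yields a *polynomial* minimax rate if and only if $s<k-1$. For example, with normal covariate errors and double exponential response noise, an arbitrarily small perturbation of a normal design turns a logarithmic minimax rate into a polynomial one. The best attainable exponent vanishes linearly as $s$ increases to $k-1$; we do not determine it exactly. The upper bound rests on a stability inequality with a sharp exponent. The lower bound rests on pairs of regression functions whose level sets have matching moments. Under tail and regularity conditions, these pairs also establish the Fan–Truong lower bound for ordinary smooth errors within the homoscedastic normal submodel. When both noises are normal, no design gives a polynomial rate in the supremum norm.

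*Abbreviated title.* Design smoothness and errors in variables

*AMS subject classification.* Primary 62G08. Secondary 62C20, 62G20.

*Key words and phrases.* Errors in variables; Minimax lower bound; Rough design; Moment matching; Unlinked regression.

## 1 Introduction

Measurement error in a covariate can make nonparametric regression very slow. For a regression function with $k$ derivatives, Fan and Truong (1993) found the optimal rate to be $n^{-k/(2k+2\beta+1)}$ under ordinary smooth errors of order $\beta$, and $(\log n)^{-k/\beta}$ under super smooth errors. Later work includes Comte and Taupin (2007), Delaigle, Fan and Carroll (2009), Meister (2009) and Chichignoud et al. (2017). In this literature, smoothness of the design density serves as a regularity condition. We show that it can be the cause of the slow rate.

Consider $n$ independent copies of
$$Y=X+\varepsilon,\qquad Z=m(X)+\eta, \tag{1.1}$$
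where $X,\varepsilon,\eta$ are independent. The density $f$ of $X$ and the laws of $\varepsilon$ and $\eta$ are known. The lower bounds of Fan and Truong do not cover this model, because their alternatives change the shape of the conditional law of $Z$. They remark that the traditional device of perturbing $m$ inside a submodel, such as the normal one, cannot handle their problem.

This raises three questions. (a) Can the structure in (1.1) improve their rates, uniformly over a full smoothness class? (b) For which designs is a large improvement impossible? (c) What part does the response noise play?

The answer to (a) is yes. For every noninteger $0<s<k-1$ we construct designs of smoothness $s$ for which the supremum norm risk is
$$O\big(n^{-\theta/(2\kappa+1)}\big),\qquad \theta=\frac{k-1-s}{k+1+s}, \tag{1.2}$$
provided $|\phi_\eta(t)|\ge d(1+|t|)^{-\kappa}$ with $\kappa>1/2$. Here $\phi_\eta$ is the characteristic function of $\eta$. For exact responses the risk is $O(n^{-\theta/2})$. The design does not depend on $n$ or $m$, and the law of $\varepsilon$ is arbitrary.

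For (b), let $\varepsilon$ be super smooth with a finite moment of some positive order. We prove a logarithmic lower bound for *every* design that is positive and has $k-1$ bounded derivatives near the point of interest. The bound holds for every response noise, including none. Thus $k-1$ is the exact threshold. For ordinary smooth $\varepsilon$, such designs and, for instance, normal or double exponential $\eta$, we obtain the lower bound $n^{-k/(2k+2\beta+1)}$ under tail and regularity conditions on $f$ and $\varepsilon$.

For (c), if $\varepsilon$ and $\eta$ are both normal, the supremum norm risk is at least of order $(\log\log n/\log n)^{2k}$ for every design.

Several earlier lines of work are related. Schennach and Hu (2013) use the independence in (1.1) for identification. Chichignoud et al. (2017) assume normal $\eta$, and refer to density deconvolution for optimality. Genovese et al. (2012) obtain a logarithmic lower bound for manifold estimation from a pair of cosine curves. That argument applies to (1.1) for the normal design; see Remark 2.

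Our estimator uses only the marginal law of $Z$, which connects it with unlinked regression. Carpentier and Schlüter (2016), Rigollet and Weed (2019) and Balabdaoui, Doss and Durot (2021) treat that problem for monotone $m$. We need no shape constraint. Botvinick-Greenhouse and Yang (2026) identify a diffeomorphism from its action on finitely many generic densities. To our knowledge, neither the threshold nor a polynomial minimax rate over a finite-smoothness ball under normal covariate errors has been published for (1.1).

Section 2 defines the designs and the estimator, and Section 3 gives their performance. Section 4 contains the lower bounds. Remarks follow in Section 5 and proofs in Section 6.

## 2 Rough designs and an estimator

Fix an integer $k\ge2$ and $B>0$. Let $\mathcal M$ be the class of functions $m:\mathbf R\to[-B,B]$ for which $m^{(k-1)}$ is Lipschitz with constant $B$. Write $\|\cdot\|_I$ for the supremum norm on $I$, and $\|\cdot\|=\|\cdot\|_{[0,1]}$. The local and global minimax risks are
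$$R_n(f,x_0)=\inf_{\hat T}\sup_{m\in\mathcal M}E|\hat T-m(x_0)|,\qquad R_n(f)=\inf_{\hat T}\sup_{m\in\mathcal M}E\|\hat T-m\|.$$
Clearly $R_n(f,x_0)\le R_n(f)$ for $x_0\in[0,1]$.

If $s=j+\alpha$ with $j\ge0$ an integer and $0<\alpha\le1$, a function is called *$s$-smooth* when its $j$th derivative is Hölder continuous of order $\alpha$.

**Condition 1.** The density $f_0$ satisfies the following.

i. It is bounded away from zero on $[0,1]$.

ii. $p_0=\int_0^1f_0>1/2$.

iii. $\int|x|^{k+1}f_0(x)\,dx<\infty$.

Let $\psi\in C^\infty(\mathbf R)$ vanish outside $[0,1]$, be positive on $(1/2,1)$, and satisfy $\psi(1-x)=-\psi(x)$. For noninteger $s>0$ and independent fair signs $\xi_{ji}$, put
$$f_\xi(x)=f_0(x)+a\sum_{j\ge1}\sum_{i=0}^{2^j-1}2^{-js}\xi_{ji}\,\psi(2^jx-i). \tag{2.1}$$
Here $a>0$ is any number small enough that $f_0/2\le f_\xi\le2f_0$ for all $\xi$. Then $f_\xi$ is a density, and $f_\xi-f_0$ is $s$-smooth with Hölder norm $O(a)$. The signs are drawn once and then held fixed.

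Let $\mu_m$ be the law of $m(X)$. We compare laws by the Wasserstein distance
$$W(\mu,\nu)=\sup_{\varphi\ 1\text{-Lipschitz}}\int\varphi\,d(\mu-\nu),$$
which equals the $L_1$ distance between their distribution functions.

**Condition 2.** For some $d>0$ and $\kappa\ge0$, $|\phi_\eta(t)|\ge d(1+|t|)^{-\kappa}$ for all $t$.

Exact responses have $\kappa=0$, and double exponential noise has $\kappa=2$. Put
$$r_n=\begin{cases}n^{-1/2},&\kappa<1/2,\\ (\log n/n)^{1/2},&\kappa=1/2,\\ n^{-1/(2\kappa+1)},&\kappa>1/2.\end{cases}$$
With $T=\lceil1/r_n\rceil$ and $t_j=\pi j/(2B)$, define
$$d_n(\mu)^2=\sum_{j=1}^T\frac1{j^2}\left|\frac{1}{n\phi_\eta(t_j)}\sum_{l=1}^ne^{it_jZ_l}-\int e^{it_jz}\,d\mu(z)\right|^2. \tag{2.2}$$

The estimator has two steps. First, $\hat\mu$ minimizes $d_n$ over probability measures on $[-B,B]$. Second, $\hat m_n$ minimizes $W(\mu_m,\hat\mu)$ over $\mathcal M$. To ensure measurability, in each step we take the first member of a fixed countable dense family that comes within $1/n$ of the infimum. Denseness refers to $W$ in the first step and to locally uniform convergence in the second.

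## 3 Performance of the estimator

The first result says that the law of $m(X)$ determines $m$ on $[0,1]$ in a stable way. The exponent $\theta$ is that of (1.2).

**Theorem 1.** *Suppose that Condition 1 holds and that $s\in(0,k-1)$ is not an integer. For almost every $\xi$ there is a constant $C$ such that, under the design $f_\xi$,*
$$\|m_1-m_2\|\le C\,W(\mu_{m_1},\mu_{m_2})^{\theta}\qquad\text{for all }m_1,m_2\in\mathcal M. \tag{3.1}$$
*If $f_0$ is infinitely differentiable on a neighborhood of $[0,1]$, then for no $\xi$ does (3.1) hold with an exponent larger than $\theta$.*

The exceptional set of signs does not depend on $m_1,m_2$. This is what makes a minimax statement possible.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold and that $s\in(0,k-1)$ is not an integer. For almost every $\xi$, under the design $f_\xi$ and for every law of $\varepsilon$,*
$$\sup_{m\in\mathcal M}E\|\hat m_n-m\|=O(r_n^\theta). \tag{3.2}$$
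*The same bound holds if $f_\xi$ is unknown and the second step uses, in its place, the empirical law of a separate sample of $n$ values of $X$.*

**Remark 1.** The fine oscillations of $f_\xi$ reappear in $\mu_m$, at positions determined by $m$. Imitating the oscillations at scale $\ell$ requires matching about $\ell^{-1}$ random signs, to a precision of $\ell^{s+1}$ in $W$. At that precision, $\mathcal M$ has entropy of order $\ell^{-(s+1)/k}$. This is too little when $s+1<k$.

Comparing a small-ball probability with a covering number in this way is familiar from embedding theory; see Hunt and Kaloshin (1999). There is also an analogy with nonlinear structured illumination in microscopy (Gustafsson (2005)).

**Remark 2.** Let $f_0$ be the $N(1/2,1/4)$ density and let $\varepsilon$ be normal. Given $Y$, the variable $X$ is normal with a fixed variance. For $\omega\ge1$, the conditional law of $\omega X$ modulo $2\pi$ is therefore within $Ce^{-c\omega^2}$ of uniform in total variation. As in Genovese et al. (2012), take the pair $\pm c\omega^{-k}\cos(\omega(x-x_0))$ with $\omega=C\sqrt{\log n}$. The two-point bound (6.3) gives
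$$R_n(f_0,x_0)\ge c(\log n)^{-k/2}$$
for every $\eta$. Yet with double exponential $\eta$, Theorem 2 gives $R_n(f_\xi)=O(n^{-\theta/5})$ for almost every $\xi$, however small $a$ is.

## 4 Optimality of the threshold

In this section $c>0$ does not depend on $n$, and the bounds hold for all large $n$.

### 4.1 Super smooth error distributions

**Condition 3.** There are positive $d_1,\beta,\gamma,\nu$ such that $E|\varepsilon|^\nu<\infty$ and $|\phi_\varepsilon(t)|\le d_1\exp(-|t|^\beta/\gamma)$ for all $t$.

Normal and Cauchy errors qualify. Put $L_n=(\log n)^{1/\beta}$ if $\beta\le1$, and $L_n=\log n/\log\log n$ if $\beta>1$.

**Theorem 3.** *Suppose that Condition 3 holds and that $f$ is positive and $s$-smooth near $x_0$. Let $\eta$ have any law. If $s\ge k-1$, then*
$$R_n(f,x_0)\ge cL_n^{-k}. \tag{4.1}$$
*If $0<s<k-1$, then*
$$R_n(f,x_0)\ge c\,n^{-\frac{k(k-1-s)}{2s(k-1)}}. \tag{4.2}$$

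For $\beta\le1$, (4.1) is the Fan–Truong rate. For $\beta>1$ it is smaller. The theorem allows compactly supported designs, and compact support is known to speed up density deconvolution (Meister (2007)).

Let $\alpha^*(s)$ be the supremum of those $\alpha\ge0$ for which $R_n(f)=O(n^{-\alpha})$ for some density $f$ that is positive and $s$-smooth on $[0,1]$. Theorems 2 and 3 give the following. For integer $s$, Theorem 2 is applied with noninteger orders decreasing to $s$.

**Corollary.** *Under Conditions 2 and 3, $\alpha^*(s)>0$ if and only if $s<k-1$. For $0<s<k-1$,*
$$\frac{k-1-s}{(k+1+s)\max(2,2\kappa+1)}\le\alpha^*(s)\le\frac{k(k-1-s)}{2s(k-1)}. \tag{4.3}$$

### 4.2 Ordinary smooth error distributions

**Theorem 4.** *Let $f$ be $(k-1)$-smooth near $x_0$. Suppose that, for some integer $r\ge1$ and some $\beta,d_0,d_1>0$, the function $\phi_\varepsilon$ has $r$ continuous derivatives and*
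$$f(x)\ge d_0(1+x^2)^{-r},\qquad|\phi_\varepsilon^{(j)}(t)|\le d_1(1+|t|)^{-\beta}\quad(0\le j\le r)$$
*for all $x$ and $t$. Suppose also that $\eta$ has a positive density $g$ with*
$$\int\frac{[g(z-u)-g(z)]^2}{g(z)}\,dz=O(u^2)\qquad\text{as }u\to0.$$
*Then*
$$R_n(f,x_0)\ge c\,n^{-k/(2k+2\beta+1)}. \tag{4.4}$$

**Remark 3.** Gamma and double exponential errors meet the condition on $\varepsilon$ for every $r$. Normal and double exponential noises meet the condition on $\eta$. Hence the Fan–Truong lower bound holds within the normal submodel, even with known design.

The smoothness assumption on $f$ cannot be dropped from Theorem 4. Take $f_0(x)\propto\{1+b(x-1/2)^2\}^{-k-2}$ with $b$ large, double exponential $\eta$, and gamma $\varepsilon$ of shape $\beta$. Then $f_\xi$ meets all the other assumptions, but (3.2) is faster than (4.4) once $2k+2\beta+1>5k/\theta$.

### 4.3 Normal response noise

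**Theorem 5.** *If $\varepsilon$ and $\eta$ are nondegenerate normal variables, then for every design density $f$,*
$$R_n(f)\ge c\,(\log\log n/\log n)^{2k}. \tag{4.5}$$

### 4.4 The idea behind Theorems 3 and 4

The traditional perturbation makes $(m_1-m_2)f$ orthogonal to polynomials of low degree. This is not enough in (1.1). The data carry information on $G(m)f$ for nonlinear $G$ as well, and the square of an oscillating bump has a nonzero integral. We therefore require
$$\int p(x)\,[G(m_1(x))-G(m_2(x))]\,f(x)\,dx=0 \tag{4.6}$$
for all polynomials $p$ of degree at most $N$ and *all* bounded measurable $G$.

Take $m_1$ to be a row of $2N+1$ equal bumps. The points at a given phase of the bumps share one value of $m_1$. We move these points along a flow that conserves $\sum_i\int_0^{x_i}pf$ for every such $p$. The moved points define $m_2$.

The flow is driven by divided-difference weights, and it is as smooth as the distribution function of $X$. It thus produces $k$ derivatives of $m_2$ from $k-1$ derivatives of $f$. This accounts for the threshold from the other side.

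## 5 Concluding Remarks

The results show both the scope and the limits of improvement in model (1.1).

- The law of the covariate error and the smoothness of $m$ do not determine the minimax rate. Two arbitrarily close designs can give a logarithmic and a polynomial rate.

- Fan and Truong assume that the design has $k$ derivatives. Under Condition 3, $k-1$ derivatives already force a logarithmic rate, even with a known design and exact responses.

- Under normal covariate errors, a rough design does not suffice for a polynomial rate. Theorem 5 shows that some restriction on the response noise is needed.

- The threshold and the exponent in (3.1) are sharp, but the two sides of (4.3) do not coincide. We also do not know whether a rough design can beat (4.1) when both noises are normal.

- Theorem 2 concerns attainable rates. Its constant depends on the design, and we make no claim that $\hat m_n$ is easy to compute.

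## 6 Proofs

The positive constants $c,C$ may change from line to line. Fix $\Psi\in C^\infty(\mathbf R)$, supported in $[-1/5,1/5]$, with $0\le\Psi(t)<\Psi(0)=1$ for $t\ne0$. We use three standard facts.

First, on an interval $I$ of length at least $h$,
$$\|g^{(j)}\|_I\le C\big(h^{-j}\|g\|_I+h^{r-j}\|g^{(r)}\|_I\big),\qquad0\le j\le r. \tag{6.1}$$

Second, let $g$ be $s$-smooth near a compact interval. Let $g_\ell$ be its convolution, at a small bandwidth $\ell$, with a compactly supported $C^\infty$ kernel of order exceeding $s$. On that interval,
$$|g-g_\ell|\le C\ell^s,\qquad|g_\ell^{(j)}|\le C\ell^{-(j-s)_+}. \tag{6.2}$$

Third, if $P_m$ is the law of $(Y,Z)$ and TV is total variation distance, then
$$R_n(f,x_0)\ge\tfrac12|m_1(x_0)-m_2(x_0)|\,\{1-\mathrm{TV}(P_{m_1}^n,P_{m_2}^n)\}. \tag{6.3}$$
The same holds for $R_n(f)$ with $\|m_1-m_2\|$.

### 6.1 Proof of Theorem 1

We first treat one fixed pair.

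**Lemma 6.1.** *There are $c_1,c_2,c_3>0$ with the following property. Let $m_1,m_2\in\mathcal M$, $\delta=\|m_1-m_2\|>0$ and $h=(\delta/(2B))^{1/k}$. If $\ell=2^{-j}\le c_1h^2$, then*
$$P_\xi\{W(\mu_{m_1},\mu_{m_2})\le c_2\delta\ell^{s+1}\}\le\exp(-c_3h/\ell).$$

**Proof.** Write $W$ for the distance in question and put $g=m_1-m_2$. We may assume that $g(x_*)=\delta$ for some $x_*\in[0,1]$. Let $I$ be the component of $\{x\in[0,1]:g(x)\ge\delta/2\}$ containing $x_*$. Since $h\le1$, (6.1) gives $\|g'\|\le C\delta/h$. Hence $|I|\ge ch$.

Suppose that $m_1$ and $m_2$ both oscillate by less than $\delta/4$ on $I$. Then $g>\delta/2$ on $I$, so $I=[0,1]$. The ranges of the two functions on $[0,1]$ are separated by a gap of length at least $\delta/2$. On this gap the two distribution functions differ by at least $2p_0-1$. So $W\ge(2p_0-1)\delta/2$ for all $\xi$, and the lemma holds for small $c_2$.

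Otherwise, replacing $(m_1,m_2)$ by $(-m_2,-m_1)$ if necessary, we may assume that $m_1$ oscillates by at least $\delta/4$ on $I$.

*Choice of cells.* A cell is an interval $[i\ell,(i+1)\ell]\subset I$. We claim that there are a family $\mathcal Q$ of cells, whose images $m_1(Q)$ have disjoint interiors, and numbers $\sigma_Q\in(0,\delta/h]$, such that
$$|m_1'|\ge\sigma_Q/2\ \text{ on }Q,\qquad\sum_{Q\in\mathcal Q}\sigma_Q\ell\ge c\delta. \tag{6.4}$$
Put $S=\|m_1'\|_I$. Applying (6.1) to $m_1'$ gives $\|m_1''\|_I\le C(S+\delta/h)/h$.

If $S\ge\delta/h$, then $|m_1'|\ge S/2$ on a subinterval of length $ch$. Take all cells in that subinterval, with $\sigma_Q=\delta/h$.

If $S<\delta/h$, then $\|m_1''\|_I\le C_0\delta/h^2$. Put $\sigma_Q=\|m_1'\|_Q$, and call $Q$ steep if $\sigma_Q\ge2C_0\delta\ell/h^2$. On a steep cell, $|m_1'|\ge\sigma_Q/2$. The other cells and the two end pieces of $I$ have images of total length at most
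$$2C_0\delta\ell/h^2+2\delta\ell/h\le\delta/8,$$
provided $c_1$ is small. The images of the steep cells therefore cover a set of measure at least $\delta/8$. By the finite Vitali covering lemma, some disjoint subfamily of these images has total length at least $\delta/24$. Since $|m_1(Q)|\le\sigma_Q\ell$, the claim follows.

*A triangular system.* For $Q\in\mathcal Q$, let $x_Q$ be its midpoint and $\xi_Q$ its sign in (2.1). Let $Q^+$ be the half of $Q$ on which $m_1\ge m_1(x_Q)$. Define
$$\varphi_Q(z)=\big|m_1(Q^+)\cap(-\infty,z]\big|,\qquad D_Q=\int[\varphi_Q(m_1)-\varphi_Q(m_2)]f_\xi.$$
Every sum $\sum_Q\pm\varphi_Q$ is 1-Lipschitz, so $W\ge\sum_Q|D_Q|$.

Each $D_Q$ is affine in the signs. Since $m_2<m_1$ on $I$, the bracket vanishes on every $Q'\in\mathcal Q$ whose image lies below that of $Q$. Thus $D_Q$ does not involve these $\xi_{Q'}$. The bracket also vanishes on $Q\setminus Q^+$. On $Q^+$ it equals
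$$\min\{m_1(x)-m_1(x_Q),\,g(x)\}\ge\sigma_Q|x-x_Q|/2,$$
where we used $\sigma_Q\ell\le\delta$. As $\psi$ has constant sign on each half of $[0,1]$, the coefficient of $\xi_Q$ in $D_Q$ has modulus at least $b_Q=c\sigma_Q\ell^{s+2}$.

Condition on all signs outside $\mathcal Q$, and reveal the $\xi_Q$ from the highest image to the lowest. Just before $\xi_Q$ is revealed, all other terms of $D_Q$ are known. With conditional probability $1/2$, the new term has the same sign as their sum, a zero sum being counted as positive. In that case $|D_Q|\ge b_Q$. Hence $W\ge\sum b_Q\chi_Q$, where the $\chi_Q$ are independent Bernoulli$(1/2)$ variables. Hoeffding's inequality gives
$$P_\xi\Big\{W\le\tfrac14\sum b_Q\Big\}\le\exp\Big(-\frac{\sum b_Q}{8\max b_Q}\Big).$$
By (6.4), $\sum b_Q\ge c\delta\ell^{s+1}$, while $\max b_Q\le C\delta\ell^{s+2}/h$. ∎

**Lemma 6.2.** *For $0<u\le1$ there is a set $\mathcal N_u\subset\mathcal M$ with $\log|\mathcal N_u|\le Cu^{-1/k}$, such that each $m\in\mathcal M$ has some $\tilde m\in\mathcal N_u$ with $\|m-\tilde m\|\le u$ and $\int|m-\tilde m|f_0\le u$.*

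**Proof.** On a unit interval, $\mathcal M$ can be covered by $\exp(Cv^{-1/k})$ supremum norm balls of radius $v$, for every $v>0$ (Kolmogorov and Tikhomirov (1959)). On $[i,i+1]$, use the radius $v_i=cu(1+|i|)^{k+1}$. One ball suffices when $v_i\ge B$, and $\sum_iv_i^{-1/k}\le Cu^{-1/k}$. For each choice of one ball per interval, select a member of $\mathcal M$ lying in all the chosen balls, if there is one. For small $c$, Condition 1(iii) gives the result. ∎

**Proof of (3.1).** Let $A$ be a large constant. For $\ell=2^{-j}$ put
$$\delta_j=A\ell^{(k-1-s)/2},\qquad h_j=(\delta_j/(2B))^{1/k},\qquad u_j=c_2\delta_j\ell^{s+1}/8.$$
Then $\ell/h_j^2\to0$ and $u_j/\delta_j\to0$. Moreover, with constants free of $A$,
$$h_j/\ell=cA^{1/k}\ell^{-(k+1+s)/(2k)},\qquad u_j^{-1/k}=CA^{-1/k}\ell^{-(k+1+s)/(2k)}.$$

Consider the event that some pair in $\mathcal N_{u_j}$ at distance at least $\delta_j$ has $W\le8u_j$. By the two lemmas and a union bound, its probability is at most $\exp(-\ell^{-1/2})$ for large $A$ and $j$. By the Borel–Cantelli lemma, almost surely none of these events occurs from some $j_0(\xi)$ on. Enlarge $j_0$ so that $2u_j\le\delta_j$ for $j\ge j_0$.

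Let $j\ge j_0$ and $\|m_1-m_2\|\ge2\delta_j$. The approximants from $\mathcal N_{u_j}$ are at distance at least $\delta_j$. Since $f_\xi\le2f_0$, we have $W(\mu_{m_i},\mu_{\tilde m_i})\le2u_j$. Therefore
$$W(\mu_{m_1},\mu_{m_2})\ge4u_j=c\,\delta_j^{1/\theta}.$$
For a pair at distance $\delta\in(0,2B]$, take the least $j\ge j_0$ with $2\delta_j\le\delta$. Then $\delta_j\ge c(\xi)\delta$, and (3.1) follows.

**Sharpness of the exponent.** Let $F$ be the distribution function of $f_\xi$. It is $(s+1)$-smooth on $[0,1]$. Choose a compact interval $J$, disjoint from $[0,1]$, on which $f_\xi=f_0$ is positive and $C^\infty$. Choose $u_*$ and $b>0$ with $[u_*-b,u_*+b]\subset F(J)$.

For small $h$ put $\ell=h^{2k/(k-1-s)}$. For $|t|\le1/4$ set
$$U_1(t)=u_*+bt,\qquad U_2(t)=U_1(t)-F_\ell(\tfrac12+ht)+F_\ell(\tfrac12),$$
and define
$$m_i\big(F^{-1}(U_i(t))\big)=ch^k\Psi(t)\quad(i=1,2),\qquad m_2(\tfrac12+ht)=ch^k\Psi(t).$$
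Both functions are zero elsewhere. Thus $\|m_1-m_2\|=ch^k$.

For small $h$ we have $U_2'\in[b/2,2b]$. Put $\Lambda=h^{-k/(k-1)}$. The quantity $h^j\ell^{-(j-1-s)_+}$ is log-convex in $j$. It is at most 1 at $j=1$ and equals $\Lambda^{k-1}$ at $j=k$. By (6.2), it follows that $|U_2^{(j)}|\le C\Lambda^{j-1}$ for $1\le j\le k$. Bounds of this form are preserved under inversion and under composition with fixed smooth functions, as one sees by rescaling both axes by $\Lambda$. Since $h^k\Lambda^{k-1}=1$, both $m_i$ belong to $\mathcal M$ when $c$ is small.

For a 1-Lipschitz $\varphi$ with $\varphi(0)=0$,
$$\int\varphi\,d(\mu_{m_2}-\mu_{m_1})=\int\varphi(ch^k\Psi(t))\,\frac d{dt}\big[(F-F_\ell)(\tfrac12+ht)\big]\,dt.$$
Integration by parts and (6.2) bound this by $Ch^k\ell^{s+1}=Ch^{k/\theta}$. Letting $h\to0$ excludes every exponent larger than $\theta$. ∎

### 6.2 Proof of Theorem 2

The first step is a bounded-support case of Wasserstein deconvolution; see Dedecker, Fischer and Michel (2015). We give the short argument.

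Extend a 1-Lipschitz function on $[-B,B]$ by reflection to have period $4B$, and convolve it with a Jackson kernel. The result is a 1-Lipschitz trigonometric polynomial $\sum_{|j|\le T}a_je^{it_jz}$ within $C/T$ of the function. Parseval's identity gives $\sum t_j^2|a_j|^2\le1$. By the Cauchy–Schwarz inequality,
$$W(\hat\mu,\mu_m)\le C/T+C\{d_n(\hat\mu)+d_n(\mu_m)\}\le C\{1/T+d_n(\mu_m)+1/n\}.$$
Condition 2 yields
$$Ed_n(\mu_m)^2\le Cn^{-1}\sum_{j\le T}j^{2\kappa-2}=O(r_n^2).$$
Also, $W(\mu_{\hat m_n},\mu_m)\le2W(\hat\mu,\mu_m)+1/n$. Theorem 1 and Jensen's inequality now give (3.2).

Next, let $F_n$ be the empirical distribution function of the separate sample. By (6.1), the members of $\mathcal M$ have a common Lipschitz constant. Replacing $F$ by $F_n$ therefore moves every $\mu_m$ by at most $C\int|F_n-F|$ in $W$. The mean of this integral is at most $n^{-1/2}\int\sqrt{F(1-F)}$, which is $O(n^{-1/2})$ because $E|X|^3<\infty$. The same bound follows. ∎

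### 6.3 Proof of Theorem 3

The constants in the next lemma must not depend on $N$.

**Lemma 6.3.** *Let $I=[x_0-w,x_0+w]$ with $0<w\le1$. Suppose that $f$ is $(k-1)$-smooth on $I$, and that there*
$$f\ge1/A,\qquad|f^{(j)}|\le Aw^{-j}\quad(0\le j\le k-1).$$
*Let $N\ge1$ be odd and put $h=w/(N+1)$. Then there are $m_1,m_2\in\mathcal M$, vanishing outside $I$, which satisfy (4.6) and*
$$|m_i|\le Ch^k,\qquad|m_1(x_0)-m_2(x_0)|\ge ch^k.$$
*The constants depend only on $A$, $B$ and $k$.*

**Proof.** The construction uses $f$ only on $|x-x_0|\le(N+\frac12)h$, and we may assume that $f$ is $C^\infty$ there. Indeed, mollification preserves the bounds. The Arzelà–Ascoli theorem then gives a limiting pair, which satisfies (4.6) for continuous $G$ and hence for bounded measurable $G$.

Put $\rho(\zeta)=f(x_0+h\zeta)$. Then
$$1/A\le\rho\le A,\qquad|\rho^{(j)}|\le A/N\quad(1\le j\le k-1). \tag{6.5}$$
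Vectors are indexed by $-N,\dots,N$, and $|\cdot|$ is the Euclidean norm.

*Step 1: a vector field.* Since $N$ is odd,
$$q(\zeta)=\zeta^{-1}\sin\Big(N\arcsin\frac{\zeta}{4N}\Big)$$
is a polynomial of degree $N-1$, and $q(0)=1/4$. Let $\zeta$ be complex with $|\zeta-i|\le1$ for an index $i$. Then $|\zeta/(4N)|\le1/2$, so the argument of the sine has bounded imaginary part and modulus at most $C|\zeta|$. Hence $|q(\zeta)|\le C/(1+|i|)$.

For complex $t$ and $v$ with $|t|<1/2$ and $|v|<1/4$, put $\zeta_i=i+t+v_i$ and
$$V_i(t,v)=\frac{(-1)^N(N!)^2\,q(\zeta_i)}{\prod_{j\ne i}(\zeta_i-\zeta_j)}.$$
A divided difference on $2N+1$ nodes annihilates polynomials of degree at most $2N-1$. Therefore
$$\sum_iV_i\,p(\zeta_i)=0\qquad\text{if }\deg p\le N. \tag{6.6}$$

To bound $V$, write
$$V_i=e_i\,q(\zeta_i)\prod_{j\ne i}\Big(1+\frac{v_i-v_j}{i-j}\Big)^{-1},\qquad e_i=\frac{(-1)^i(N!)^2}{(N+i)!\,(N-i)!}.$$
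Here
$$|e_i|=\prod_{l=1}^{|i|}\Big(1-\frac{2l-1}{N+l}\Big)\le e^{-i^2/(2N)}.$$
We use $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, together with $\sum_{j\ne i}|v_j|/|i-j|\le C|v|$. These show that the product over $j\neq i$ has modulus at most $Ce^{|H_i|/4}$, where $H_i=\sum_{j\ne i}(i-j)^{-1}$.

If $|i|\le N/2$, then $|H_i|\le2$. Otherwise $|H_i|\le1+\log(2N)$ and $|e_i|\le e^{-N/8}$. In both cases $|V_i|\le C/(1+|i|)$, and so $|V|\le C$.

The map $V$ is holomorphic. By Cauchy's estimates, its derivatives of order at most $k$, as multilinear maps, are bounded independently of $N$ on $|t|\le1/4$, $|v|\le1/8$. Note also that $V_0(0,0)=1/4$.

*Step 2: mass coordinates.* For real $|t|\le1/4$ and $|u|\le1/(8A)$, define $v(t,u)$ by
$$\int_{i+t}^{i+t+v_i}\rho=u_i.$$
Then $|v_i|\le A|u_i|$, and
$$\frac{\partial v_i}{\partial u_i}=\frac1{\rho(\zeta_i)},\qquad\frac{\partial v_i}{\partial t}=\frac{\rho(i+t)}{\rho(\zeta_i)}-1=O(1/N).$$
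In a partial derivative of $v_i$ of order $2,\dots,k$, every term contains a factor $\rho^{(j)}$ with $1\le j\le k-1$. By (6.5), all these derivatives are $O(1/N)$.

Each $v_i$ depends only on $(t,u_i)$, and there are $2N+1$ coordinates. So the derivatives of the map $(t,u)\mapsto v$ up to order $k$ are bounded independently of $N$. The same is then true of $\tilde V(t,u)=V(t,v(t,u))$.

*Step 3: the flow.* For each $|t|\le1/4$, solve
$$\partial u/\partial\tau=\tilde V(t,u),\qquad u=0\ \text{ at }\tau=0.$$
The solution exists on a time interval independent of $N$. Differentiating repeatedly in $t$ and applying Gronwall's inequality gives $|\partial_t^ju|\le C\tau$ for $0\le j\le k$. At $t=0$ we have $\partial_\tau u_0=1/4+O(\tau)$. The moving nodes $\zeta_i=i+t+v_i(t,u)$ satisfy
$$\partial_t\zeta_i=\frac{\rho(i+t)+\partial_tu_i}{\rho(\zeta_i)},\qquad\rho(\zeta_i)\,\partial_\tau\zeta_i=V_i.$$
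Stop at a small $\tau>0$ independent of $N$. The resulting functions $\zeta_i(t)$ obey
$$|\zeta_i(t)-i-t|\le\tfrac18,\qquad\zeta_i'\ge c,\qquad|\zeta_i^{(j)}|\le C\ \ (1\le j\le k),\qquad\zeta_0(0)\ge c. \tag{6.7}$$

Let $\deg p\le N$, and let $P$ be a primitive of $p\rho$. By (6.6), $\partial_\tau\sum_iP(\zeta_i)=0$. Hence $\sum_iP(\zeta_i(t))=\sum_iP(i+t)$. Differentiation in $t$ gives
$$\sum_ip(\zeta_i(t))\,\rho(\zeta_i(t))\,\zeta_i'(t)=\sum_ip(i+t)\,\rho(i+t). \tag{6.8}$$

*Step 4: the pair.* For all $i$ and $|t|\le1/4$, define
$$m_1\big(x_0+h(i+t)\big)=m_2\big(x_0+h\zeta_i(t)\big)=c_0h^k\Psi(t),$$
and let both functions vanish elsewhere. By (6.7), the $\zeta_i$ have disjoint ranges, and their inverses have bounded derivatives up to order $k$. Thus $m_1,m_2\in\mathcal M$ for small $c_0$.

The solution of $\zeta_0(t^*)=0$ has $|t^*|\ge c$, so
$$m_1(x_0)-m_2(x_0)=c_0h^k\{1-\Psi(t^*)\}\ge ch^k.$$
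Finally, multiply (6.8) by $G(c_0h^k\Psi(t))-G(0)$ and integrate over $t$. This gives (4.6). ∎

**Lemma 6.4.** *Under Condition 3, the pair of Lemma 6.3 satisfies*
$$\mathrm{TV}(P_{m_1},P_{m_2})\le C\big(CwN^{1/\beta-1}\big)^{2\nu N/(2\nu+1)}$$
*for every law of $\eta$. The constants depend only on the law of $\varepsilon$.*

**Proof.** It suffices to compare the laws of $(Y,m_i(X))$ given $X\in I$. By (4.6), the conditional law of $m_i(X)$ is the same for $i=1,2$. Also by (4.6), for almost every $z$ under this law, the two laws of $X$ given $X\in I$ and $m_i(X)=z$ have the same first $N$ moments. We therefore need only compare the convolutions of the error law with two such laws on $I$.

Center $I$ at zero. The two characteristic functions differ by at most $2(w|t|)^N/N!$. By Parseval's identity and Stirling's formula, the convolved densities have $L_2$ distance
$$\Delta\le C\frac{w^N}{N!}\Big(\int t^{2N}e^{-2|t|^\beta/\gamma}\,dt\Big)^{1/2}\le\big(CwN^{1/\beta-1}\big)^N.$$
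For $M\ge2$, their $L_1$ distance is at most
$$\sqrt{2M}\,\Delta+2P(|\varepsilon|>M-1)\le\sqrt{2M}\,\Delta+CM^{-\nu}.$$
Take $M=\Delta^{-2/(2\nu+1)}$. If this number is below 2, the assertion is trivial. ∎

**Proof of (4.1).** Lemma 6.3 applies with a fixed $A$ for all small $w$. Let $w_0$ be a small constant and $K$ a large one.

If $\beta\le1$, take an odd $N\sim K\log n$ and $w=w_0N^{1-1/\beta}$. If $\beta>1$, take an odd $N\sim K\log n/\log\log n$ and $w=w_0$. In both cases Lemma 6.4 gives $\mathrm{TV}(P_{m_1},P_{m_2})\le1/(2n)$, and $h\ge c/L_n$. Now apply (6.3).

**Proof of (4.2).** Put $\ell=n^{-1/(2s)}$ and $w=\ell^{(k-1-s)/(k-1)}$. Let $\tilde f=f$ outside $I=[x_0-w,x_0+w]$. On $I$, let $\tilde f$ be $f_\ell$ plus the constant that makes $\int\tilde f=1$. By (6.2), on $I$,
$$|\tilde f-f|\le C\ell^s,\qquad|\tilde f^{(j)}|\le C\ell^{-(j-s)_+}\le Cw^{-j}\quad(0\le j\le k-1).$$
Thus $\tilde f$ is a density for large $n$, and $n\chi^2(\tilde f,f)\le Cnw\ell^{2s}\to0$. Replacing $f$ by $\tilde f$ therefore changes the law of the whole sample by $o(1)$ in total variation, uniformly in $m$.

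Apply Lemmas 6.3 and 6.4 to $\tilde f$. Since $w$ is a negative power of $n$, a large fixed $N$ makes the bound of Lemma 6.4 $o(1/n)$. Then (6.3) gives $R_n(f,x_0)\ge cw^k$, which is (4.2). ∎

### 6.4 Proof of Theorem 4

By translation we may take $x_0=0$. Apply Lemma 6.3 with a fixed odd $N\ge\beta+r$ and a small $w$. Put
$$e_z(x)=[g(z-m_1(x))-g(z-m_2(x))]f(x).$$
The two densities of $(Y,Z)$ differ by $(e_z*F_\varepsilon)(y)$, where $F_\varepsilon$ is the law of $\varepsilon$. The function $e_z$ is supported in $[-w,w]$, and the condition on $g$ gives
$$\int\frac{\|e_z\|_2^2}{g(z)}\,dz\le Cw^{2k+1}. \tag{6.9}$$

By (4.6) and truncation, $e_z$ is orthogonal to polynomials of degree at most $N$ for almost every $z$. For $j\le r$ and $|t|\le1/w$, its Fourier transform therefore satisfies
$$|\hat e_z^{(j)}(t)|\le C(w|t|)^\beta\|e_z\|_1\le C(w|t|)^\beta w^{1/2}\|e_z\|_2.$$
Use this bound on $|t|\le1/w$ and Parseval's identity on $|t|>1/w$. The result is
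$$\int|\hat e_z^{(j)}(t)|^2(1+|t|)^{-2\beta}\,dt\le Cw^{2\beta}\|e_z\|_2^2.$$
Leibniz's rule and Parseval's identity then give
$$\int(1+y^2)^r\,(e_z*F_\varepsilon)(y)^2\,dy\le Cw^{2\beta}\|e_z\|_2^2. \tag{6.10}$$

Choose $M$ with $P(|\varepsilon|\le M)\ge1/2$. Since $\phi_\varepsilon(t)\to0$, the error has no atoms. So for small $w$, every interval of length $2w$ has error probability at most $1/4$. As $m_1$ vanishes outside $[-w,w]$, the density of $(Y,Z)$ under $m_1$ is at least
$$g(z)\,E\big[f(y-\varepsilon)1\{|y-\varepsilon|>w\}\big]\ge c\,g(z)(1+y^2)^{-r}.$$
With (6.9) and (6.10), this yields $\chi^2(P_{m_2},P_{m_1})\le Cw^{2k+2\beta+1}$. Take $w$ to be a small multiple of $n^{-1/(2k+2\beta+1)}$ and apply (6.3). ∎

### 6.5 Proof of Theorem 5

Let $D=(N+1)^2+1$. For $\alpha\in\mathbf R^D$ with $\max_i|\alpha_i|=1$, put
$$m_\alpha(x)=cD^{-k}\sum_{i=1}^D\alpha_i\Psi(Dx-i+\tfrac12).$$
For small $c$ these functions belong to $\mathcal M$, and $\|m_\alpha-m_{-\alpha}\|=2cD^{-k}$.

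The $D-1$ numbers
$$\int_0^1x^jm_\alpha(x)^lf(x)\,dx,\qquad0\le j,l\le N,$$
depend continuously on $\alpha$. By the Borsuk–Ulam theorem, they agree at some pair $\pm\alpha$. Let $\lambda$ be the difference of the laws of $(X,m_{\pm\alpha}(X))$. This signed measure is supported in $[0,1]\times[-B,B]$, and its moments $\lambda_{jl}$ vanish for $j,l\le N$.

We finish with the usual Hermite expansion for normal mixtures; see, for example, Wu and Yang (2020). Center and rescale so that both noises have the standard normal density $g_0$. The difference of the two densities of $(Y,Z)$ is
$$g_0(y)g_0(z)\sum_{j,l}\lambda_{jl}\,\frac{\mathrm{He}_j(y)\,\mathrm{He}_l(z)}{j!\,l!},$$
where $\mathrm{He}_j$ is the $j$th Hermite polynomial. Since $\int|\mathrm{He}_j|g_0\le\sqrt{j!}$ and $|\lambda_{jl}|\le2C^{j+l}$,
$$\mathrm{TV}(P_{m_\alpha},P_{m_{-\alpha}})\le\sum_{\max(j,l)>N}\frac{C^{j+l}}{\sqrt{j!\,l!}}\le\frac{C_1^N}{\sqrt{N!}}.$$
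This is below $1/(2n)$ when $N$ is a large multiple of $\log n/\log\log n$. The global form of (6.3) gives (4.5). ∎

## References

[1] Balabdaoui, F., Doss, C. R. and Durot, C. (2021). Unlinked monotone regression. *J. Mach. Learn. Res.*, **22**, no. 172.

[2] Botvinick-Greenhouse, J. and Yang, Y. (2026). On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671.

[3] Carpentier, A. and Schlüter, T. (2016). Learning relationships between data obtained independently. *Proc. AISTATS*, PMLR **51**, 658–666.

[4] Chichignoud, M., Hoang, V. H., Pham Ngoc, T. M. and Rivoirard, V. (2017). Adaptive wavelet multivariate regression with errors in variables. *Electron. J. Statist.*, **11**, 682–724.

[5] Comte, F. and Taupin, M.-L. (2007). Adaptive estimation in a nonparametric regression model with errors-in-variables. *Statist. Sinica*, **17**, 1065–1090.

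[6] Dedecker, J., Fischer, A. and Michel, B. (2015). Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. *Electron. J. Statist.*, **9**, 234–265.

[7] Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.*, **104**, 348–359.

[8] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925. Our references are to the manuscript of March 25, 1990.

[9] Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*, **40**, 941–963.

[10] Gustafsson, M. G. L. (2005). Nonlinear structured-illumination microscopy: wide-field fluorescence imaging with theoretically unlimited resolution. *Proc. Natl. Acad. Sci. USA*, **102**, 13081–13086.

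[11] Hunt, B. R. and Kaloshin, V. Yu. (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, **12**, 1263–1275.

[12] Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, **14**, no. 2, 3–86.

[13] Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.*, **16**, 63–76.

[14] Meister, A. (2009). *Deconvolution Problems in Nonparametric Statistics.* Springer, Berlin.

[15] Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference*, **8**, 691–717.

[16] Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.*, **108**, 177–186.

[17] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.
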